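\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Generalization Error Bounds for Unfolded ISTA\\ with Learned Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks obtained by unfolding the iterative soft thresholding algorithm (ISTA), in which the dictionary and the stepsize are fixed and one threshold per layer is learned. For $L$ layers, signals in $\R^N$ and $m$ samples, a theorem of Schnoor, Behboodi and Rauhut bounds the generalization error by $O(\sqrt{L\log(LN)/m})$. We show that the worst case is $\Theta(\min\{1,\sqrt{L\log L/m}\})$ for all large $L$ and all $N\ge L^4$. Thus the dimension can be removed from their bound, while the factors $L$ and $\log L$ are both necessary. The lower bound holds for a matrix with orthonormal rows and stepsize one, so that no layer expands distances. Its proof replaces the amplification used in classical bit extraction by an error-correcting code. We also show that, for sparse signals and a matrix with orthonormal rows and the restricted isometry property, the dependence on $L$ disappears. For the thresholds, this confirms a conjecture of the same authors in that setting.
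\end{abstract}

\section{Introduction}

The iterations of ISTA \cite{DDD} can be read as the layers of a neural network, whose parameters may then be fitted to data \cite{GL}. The thresholds are the simplest of these parameters. There is one per layer, and choosing them well is central to the fast convergence of unfolded networks \cite{CLWY}. Some architectures learn nothing except thresholds and stepsizes \cite{ALISTA}.

Schnoor, Behboodi and Rauhut \cite{SBR} proved generalization bounds that account for learned thresholds. With $L$ layers, signals in $\R^N$ and $m$ samples, the thresholds contribute a term of order
\begin{equation}\label{eq:SBR}
\sqrt{L\log(LN)/m}.
\end{equation}
A shared dictionary, by comparison, costs only a logarithm of the depth. There are reasons to suspect that \eqref{eq:SBR} is wasteful. In the experiments of \cite[Section 6]{SBR}, networks with learned thresholds have a very small generalization error, with no clear trend in the depth. The authors also conjecture there that their theorem can be improved for sparse signals under a restricted isometry property.

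In this paper, we determine how far \eqref{eq:SBR} can be improved. Without further assumptions, the correct order is $\sqrt{L\log L/m}$. Our main contribution is the lower bound. We construct one matrix and $cL\log L$ measurement vectors, each with two well separated explanations, such that the $L$ thresholds can select the explanations in every possible combination. In contrast, under sparsity and restricted isometry assumptions, every network can be approximated by one whose depth does not depend on $L$. This gives a generalization bound that is uniform in the depth.

Section~\ref{sec:setup} describes the learning problem and earlier work, and Section~\ref{sec:main} states the results with two examples. Section~\ref{sec:dudley} contains the covering argument behind the upper bounds. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Unfolded ISTA with Learned Thresholds}\label{sec:setup}

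\subsection{Motivation: How much can one threshold store?}

Let $A\in\R^{n\times N}$ with $\|A\|_{2\to2}\le1$, and let $S_\lambda(x)=\sign(x)(|x|-\lambda)_+$ act entrywise. For thresholds $\lambda=(\lambda_1,\dots,\lambda_L)$ and an input $y\in\R^n$, put
\begin{equation}\label{eq:ista}
z_0=0,\qquad z_l=S_{\lambda_l}\big(z_{l-1}+A^\top(y-Az_{l-1})\big),\qquad f^L_\lambda(y)=z_L .
\end{equation}
This covers any fixed orthogonal dictionary $\Phi$ and any fixed stepsize $\tau$ with $\tau\|A\|_{2\to2}^2\le1$: replace $A$ by $\sqrt\tau A\Phi$, and rescale $y$ and $\lambda$.

Each layer is nonexpansive, that is, $1$-Lipschitz in $z_{l-1}$. Moreover, for a unit vector $z$, the curve $\lambda\mapsto S_\lambda(z)$ is covered by $1+\delta^{-2}$ balls of radius $\delta$ (see Lemma~\ref{lem:cover}). So one might expect each threshold to carry only a bounded number of bits that are visible at constant accuracy. The sample complexity would then be $O(L)$.

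This expectation overlooks that many small effects, stored in orthogonal directions, add up to a large one. We shall write codewords into the fine digits of the thresholds. Every bit of the message can be recomputed from each of $r$ disjoint groups of digits. The network produces $r$ faint copies of the bit in different coordinates, and their Euclidean norm gains a factor $\sqrt r$.

\subsection{Hypothesis class and loss function}

Let $\sigma$ be the projection onto the Euclidean unit ball. As in \cite{SBR}, the hypothesis class is
\[
\cH^L=\{h_\lambda=\sigma\circ f^L_\lambda:\ \lambda\in(0,\infty)^L\}.
\]
The signals $x_1,\dots,x_m$ are drawn independently from a distribution $\cD$ on the unit ball of $\R^N$, and they are measured without noise. The true and empirical risks of a decoder $h$ are
\[
\cL(h)=\E_{x\sim\cD}\|h(Ax)-x\|,\qquad \hat\cL(h)=\frac1m\sum_{i=1}^m\|h(Ax_i)-x_i\|.
\]
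We study the uniform generalization error
\[
\GE_m(\cH^L)=\E\sup_{h\in\cH^L}\big(\cL(h)-\hat\cL(h)\big),
\]
which depends on $A$ and $\cD$. When the thresholds are restricted to $(0,1]$, the Rademacher complexity estimate of \cite[Theorem 3.1 and Corollary 3.1]{SBR} bounds it by a multiple of \eqref{eq:SBR}.

\subsection{Related Work}

The closest work is \cite{SBR}. It extends the bounds of \cite{BRS} for a learned orthogonal dictionary; see \cite{CMR} for a recent survey. Shultzman et al.\ \cite{SARE} prove norm-based bounds for learned weight matrices and a fixed threshold. We know of no earlier improvement of \eqref{eq:SBR}, and of no lower bound for $\cH^L$ that grows with $L$.

Superlinear lower bounds for general neural networks go back to Maass \cite{Maass}. Reading many bits from one real parameter is the bit extraction technique of \cite{BMM,BHLM}. Le, Nguyen and Nguyen \cite{LNN} use it to bound the pseudo-dimension of hyperparameter tuning problems from below. Sharma \cite{Sharma} proves lower bounds at a constant margin for stepsize schedules of gradient descent, using expanding iterations on possibly discontinuous objectives. In our problem the margin must be constant as well, but the layers are nonexpansive and all share one symmetric weight matrix.

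Several ingredients of our proofs are borrowed. The code is an array code \cite{Fan}, and we use its disjoint repair groups; see \cite{LW} for this notion. Moving a vector almost without loss by projections onto slowly turning subspaces is a classical device, used for instance in \cite{KM}. Symmetric networks are known to simulate general ones in other models \cite{Orponen}. For sparse signals, we control supports through restricted isometry, as is done for homotopy methods \cite{XZ}, and we compare two discretizations of a monotone flow in the spirit of \cite{Kob}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, $U_j$ for the $j$-th row of a matrix $U$, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants. The function $\clip_\lambda(x)=x-S_\lambda(x)$ is the projection onto $[-\lambda,\lambda]$.

If $AA^\top=I$, then $P=I-A^\top A$ is the orthogonal projection onto $\ker A$. For $y=Ax$, the recursion \eqref{eq:ista} then reads
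\begin{equation}\label{eq:tight}
z_l=S_{\lambda_l}\big(x+P(z_{l-1}-x)\big).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Bounding the Generalization Error}

We begin with the construction.

\begin{theorem}\label{thm:main}
There are absolute constants $c,L_0>0$ such that the following holds for all $L\ge L_0$ and $N\ge L^4$. There exist a matrix $A$ with $N$ columns and orthonormal rows, a number $\lambda_*\in(0,1]$, and $M\ge cL\log L$ pairs of signals $x_i^+,x_i^-$ in the unit ball with
\[
Ax_i^+=Ax_i^-=:y_i,\qquad \|x_i^+-x_i^-\|=1,
\]
such that for every $\varsigma\in\{\pm1\}^M$ some $\lambda\in[\lambda_*/16,\lambda_*]^L$ satisfies
\[
\|h_\lambda(y_i)-x_i^{\varsigma_i}\|\le 1/100\qquad\text{for all } i\in[M].
\]
\end{theorem}

This limits both uniform generalization bounds and arbitrary learning algorithms.

\begin{corollary}\label{cor:lower}
Let $A$ and $M$ be as in Theorem~\ref{thm:main}.
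\begin{itemize}
\item[(i)] There is a distribution for which $\GE_m(\cH^L)\ge c\min\{1,\sqrt{L\log L/m}\}$ for all $m$.
\item[(ii)] Consider any algorithm that maps $m\le M/2$ samples to a decoder, not necessarily in $\cH^L$. There is a distribution on which its expected true risk is at least $1/4$, although some $h\in\cH^L$ reconstructs every signal in the support with error at most $1/100$.
\end{itemize}
Both statements remain true if the thresholds are restricted to $[\lambda_*/16,\lambda_*]$.
\end{corollary}

\begin{proof}
(i) Choose $i\in[M]$ uniformly and let the signal be $x_i^+$. Let $\pi_i$ be the frequency of $i$ in the sample, and put $\varsigma_i=1$ exactly when $\pi_i\ge1/M$. The corresponding network $h$ has loss $d_i\le0.01$ at these indices and $d_i\ge0.99$ at the others. Hence
\[
\cL(h)-\hat\cL(h)=\sum_i\Big(\frac1M-\pi_i\Big)\Big(d_i-\frac12\Big)\ge0.49\sum_i\Big|\pi_i-\frac1M\Big|.
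\]
The centered binomial variable $X=m\pi_i-m/M$ has variance $v\ge m/(2M)$, and $\E X^4\le3v^2+v$. H\"older's inequality gives $\E|X|\ge v^{3/2}(\E X^4)^{-1/2}\ge\frac12\min\{v,\sqrt v\}$. So the last sum has expectation at least $\frac14\min\{1,\sqrt{M/m}\}$.

(ii) Draw $\varsigma$ uniformly, and let the signal be $x_i^{\varsigma_i}$ with $i$ uniform. With probability at least $1/2$, the index $i$ of a test signal does not occur in the sample. Conditionally on such indices, $\varsigma_i$ is uniform and independent of the sample and of $y_i$. The expected loss is then at least $\frac12\|x_i^+-x_i^-\|=\frac12$. Hence some $\varsigma$ gives expected risk at least $1/4$.
\end{proof}

The matching upper bound involves neither the dimension nor the size of the thresholds.

\begin{theorem}\label{thm:upper}
For every $A$ with $\|A\|_{2\to2}\le1$, every $\cD$ and all $L,m\ge1$,
\[
\GE_m(\cH^L)\le C\sqrt{L\log(eL)/m}.
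\]
\end{theorem}

Since the loss is at most $2$, we conclude that for $L\ge L_0$, $N\ge L^4$ and all $m$,
\[
\sup_{A,\cD}\GE_m(\cH^L)\asymp\min\Big\{1,\sqrt{\frac{L\log L}{m}}\Big\}.
\]
In particular, \eqref{eq:SBR} is sharp up to a constant for $N=L^4$ and $m\ge L\log L$.

A better bound therefore needs assumptions. Of the restricted isometry property, we require only the lower inequality: for some $\mu\in(0,1]$ and $k\in[N]$,
\begin{equation}\label{eq:rip}
\|Av\|^2\ge\mu\|v\|^2\qquad\text{for all $k$-sparse }v\in\R^N.
\end{equation}

\begin{theorem}\label{thm:rip}
Suppose that $AA^\top=I$, that \eqref{eq:rip} holds, and that $\cD$ is supported on $s$-sparse vectors with $s\le\mu^2k/256$. Then, for all $L,m\ge1$,
\[
\GE_m(\cH^L)\le\frac{C}{\mu^3}\sqrt{\frac Nk}\;\frac{\log^{5/2}(em)}{\sqrt m}.
\]
\end{theorem}

\begin{remark}
The constants in Theorem~\ref{thm:main} are extremely poor. The theorem determines the order of growth, and makes no numerical prediction at the depths used in practice. We have not optimized the exponent in $N\ge L^4$ or the factors in Theorem~\ref{thm:rip}. The latter theorem treats the conjecture of \cite{SBR} only for learned thresholds and matrices with orthonormal rows.
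\end{remark}

\subsection{Examples}

\subsubsection{Random projections}

Fix $\rho\in(0,1)$, let $n\ge\rho N$, and let $A$ consist of $n$ rows of a uniformly random orthogonal matrix. With high probability, $\sqrt{N/n}\,A$ has restricted isometry constant at most $1/2$ at an order $k\asymp n/\log(eN/n)$ \cite{BDDW}. Thus \eqref{eq:rip} holds with $\mu=\rho/2$. For sparsity $s\le c(\rho)N$, Theorem~\ref{thm:rip} gives the bound $C(\rho)\log^{5/2}(em)/\sqrt m$, which is independent of $L$, $N$ and $s$.

\subsubsection{Restricted isometry without sparsity}

For any $k$, the matrix in Theorem~\ref{thm:main} can be chosen to satisfy \eqref{eq:rip} with $\mu=1/2$, if $N=2kL^4$. Start from dimension $L^4$, and apply the isometric embedding that repeats each coordinate $2k$ times and divides by $\sqrt{2k}$. Take the image of the old kernel as the new kernel, and divide the thresholds by $\sqrt{2k}$. By \eqref{eq:tight}, the new iterates are the images of the old ones. By the Cauchy--Schwarz inequality, a $k$-sparse vector has at most half of its squared norm in the image of the embedding, which gives \eqref{eq:rip}. So a large order $k$ does not by itself improve the worst case.

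\section{Covering Numbers and Dudley's Integral}\label{sec:dudley}

Let $Y=(Ax_1|\dots|Ax_m)$, let networks act column by column, and write $\|Z\|_m=\|Z\|_F/\sqrt m$. Let $\cN_L(\varepsilon)$ be the number of $\|\cdot\|_m$-balls of radius $\varepsilon$ needed to cover $\{h(Y):h\in\cH^L\}$, maximized over samples from the support of $\cD$. The loss takes values in $[0,2]$ and is $1$-Lipschitz in the output. Symmetrization \cite[Lemma 26.2]{SSBD} and Dudley's inequality \cite[Lemma A.5]{BFT} therefore give
\begin{equation}\label{eq:dudley}
\GE_m(\cH^L)\le C\Big(\varepsilon_0+\frac1{\sqrt m}\int_{\varepsilon_0}^1\sqrt{\log(2\cN_L(\varepsilon))}\,d\varepsilon\Big),\qquad 0<\varepsilon_0\le1 .
\end{equation}

The dimension enters \eqref{eq:SBR} through the Lipschitz constant $\sqrt N$ of $\lambda\mapsto S_\lambda(z)$. We avoid it by adapting the grid of thresholds to the input of each layer.

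\begin{lemma}\label{lem:cover}
If $\|A\|_{2\to2}\le1$, then $\cN_L(\varepsilon)\le(1+L^4/\varepsilon^2)^L$.
\end{lemma}

\begin{proof}
For $0\le b\le a$ we have $(a-b)^2\le a^2-b^2$. Applied entrywise, this gives
\[
\|S_\lambda(Z)-S_{\lambda'}(Z)\|_m^2\le\|S_\lambda(Z)\|_m^2-\|S_{\lambda'}(Z)\|_m^2\qquad(\lambda\le\lambda').
\]
Grouping thresholds by the value of $\lfloor\|S_\lambda(Z)\|_m^2/\delta^2\rfloor$ shows that $\{S_\lambda(Z):\lambda>0\}$ contains a $\delta$-net of size at most $1+\|Z\|_m^2/\delta^2$.

Since $\|Y\|_m\le1$ and $\|I-A^\top A\|_{2\to2}\le1$, the argument of $S_{\lambda_l}$ in \eqref{eq:ista} has $\|\cdot\|_m$-norm at most $l$. Suppose we have an $(l-1)\delta$-net within the set of outputs of layer $l-1$. For each of its points, take a $\delta$-net of the possible next outputs. As the layers are nonexpansive, the union is an $l\delta$-net for layer $l$, and the size has grown by a factor of at most $1+L^2/\delta^2$. Take $\delta=\varepsilon/L$ and apply the nonexpansive map $\sigma$.
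\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Insert Lemma~\ref{lem:cover} into \eqref{eq:dudley} and let $\varepsilon_0\to0$.
\end{proof}

\section{Proofs}\label{sec:proofs}

For Theorem~\ref{thm:main}, we first show that ISTA can imitate a system of clipped linear units. Next, we use the thresholds to feed arbitrary vector-valued inputs into such a system. Finally, we use these inputs to transmit and decode a message. Theorem~\ref{thm:rip} is proved independently in Section~\ref{sec:depth}.

We use two elementary facts repeatedly. First, if $\sum_jv_jv_j^\top\preceq I$ and the functions $\psi_j$ are nondecreasing and $1$-Lipschitz, then
\[
p\mapsto p-\sum_jv_j\psi_j(\ip{v_j}{p})
\]
is nonexpansive. Indeed, the difference of the images of $p$ and $p'$ is $(I-\sum_j\vartheta_jv_jv_j^\top)(p-p')$ with $\vartheta_j\in[0,1]$. Second, suppose that a \emph{comparison trajectory} follows a sequence of nonexpansive maps, but is allowed to jump between steps. Then its distance from the true trajectory with the same starting point never exceeds the total length of the jumps.

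\subsection{From gate systems to ISTA}

A \emph{gate system} in $\R^D$ consists of $J$ gates $(v_j,b_j,w_j)\in\R^D\times\R\times[0,\infty)$ with $\sum_jv_jv_j^\top\preceq I$. Given \emph{levels} $t_1,t_2,\ldots\in(0,1]$, its states are
\begin{equation}\label{eq:gates}
p_0=-\sum_jb_jv_j,\qquad p_l=p_{l-1}-\sum_jv_j\clip_{w_jt_l}\big(\ip{v_j}{p_{l-1}}+b_j\big).
\end{equation}
We write $b=(b_j)$ for the vector of offsets and $w=(w_j)$ for the vector of widths.

\begin{lemma}\label{lem:gates}
For every gate system and $\eta>0$, there are a matrix $A$ with orthonormal rows and at most $(\|w\|/\eta+\sqrt{J+D})^2$ columns, a linear isometry $V:\R^D\to\ker A$, and a vector $\bar x$ with $\|\bar x\|=\|b\|$, such that the following holds. For all levels, the thresholds $\lambda_l=\eta t_l$ give
\[
\|f^L_\lambda(A\bar x)-\bar x-Vp_{L-1}\|\le\|w\|+L\eta\sqrt{J+D}.
\]
\end{lemma}

\begin{proof}
Add $D$ gates $(v,0,0)$, where $v$ runs through the columns of $(I-\sum_jv_jv_j^\top)^{1/2}$. This leaves \eqref{eq:gates} unchanged and makes $\sum_jv_jv_j^\top=I$. Put $k_j=\lfloor w_j/\eta\rfloor+1$. Let the matrix $(V\,|\,\bar x)$ consist of $k_j^2$ copies of the row $(v_j^\top,b_j)/k_j$, for each $j$. Its number $N'$ of rows satisfies
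\[
\eta\sqrt{N'}=\|(\eta k_j)_j\|\le\|w\|+\eta\sqrt{J+D}.
\]
Moreover, $V^\top V=I$, $V^\top\bar x=-p_0$ and $\|\bar x\|=\|b\|$. Choose $A$ with orthonormal rows and kernel equal to the range of $V$.

Let $\hat p_l=V^\top(z_l-\bar x)$, so that $\hat p_0=p_0$. By \eqref{eq:tight},
\begin{equation}\label{eq:zl}
z_l=\bar x+V\hat p_{l-1}-\clip_{\eta t_l}(\bar x+V\hat p_{l-1}).
\end{equation}
Subtract $\bar x$ and apply $V^\top$. Since $k_j\clip_{\lambda}(x/k_j)=\clip_{k_j\lambda}(x)$, the sequence $\hat p_l$ obeys \eqref{eq:gates} with widths $\eta k_j$ in place of $w_j$. The widths differ by at most $\eta$, which changes one step by at most $\eta\sqrt{J+D}$. Hence $\|\hat p_{L-1}-p_{L-1}\|\le(L-1)\eta\sqrt{J+D}$. The last term of \eqref{eq:zl} has norm at most $\eta\sqrt{N'}$, and the claim follows.
\end{proof}

\subsection{Thresholds as a program}

A \emph{machine} is a pair of matrices $U\in\R^{J\times D}$, $F\in\R^{J\times d}$ with $\|U\|_{2\to2}\le1/3$. A \emph{program} is a sequence of words $a^1,\dots,a^T\in[-1,1]^d$. It produces the states
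\begin{equation}\label{eq:machine}
u^0=0,\qquad u^h=u^{h-1}-U^\top\big(Uu^{h-1}+Fa^h\big)_+ .
\end{equation}
The program is \emph{admissible} if $|\ip{U_j}{u^h}|\le\|F_j\|_1$ for all $j$ and $h$. The \emph{input norm} of the machine is $(\sum_j\|F_j\|_1^2)^{1/2}$.

The next lemma runs a program with $2d+1$ levels per word. It is essential that the same levels serve all machines.

\begin{lemma}\label{lem:program}
For every $d$ there is $\gamma\in(0,1]$ with the following property. Let $0<\beta\le1/4$, $E>0$ and $\kappa=\beta/(3E)$. To every machine of input norm at most $E$, one can assign a gate system in $\R^D\times\R^d$ with $3J+2d$ gates, $\|b\|\le2\sqrt d$ and $\|w\|\le17\sqrt d$. To every program of length $T\le\beta^{-2d}$ and every $L'\ge(2d+1)T$, one can assign levels $t_1,\dots,t_{L'}\in[1/16,1]$, independent of the machine, such that
\[
\|p_{L'}-(\kappa\gamma u^T,0)\|\le3\sqrt d
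\]
whenever the program is admissible.
\end{lemma}

\begin{proof}
Write $p=(\hat u,\zeta)$ and call $\zeta\in\R^d$ the register.

\emph{Step 1: Steering the register.} For $i\in[d]$ put $\nu_i=i/(2d)$, and introduce the two gates
\[
\Big(\big(0,\sqrt{1-\beta^2-\nu_i^2}\,e_i\big),\,0,\,16\Big),\qquad\big((0,\nu_ie_i),\,-1,\,4\big).
\]
Let $\zeta\in[-1,1]^d$ and $t\ge1/16$. The first gate does not clip its argument, and the argument of the second lies in $[-3/2,-1/2]$. So these gates alone act by
\begin{align}
\zeta_i&\mapsto\beta^2\zeta_i+\nu_i&&\text{if }t\in[1/2,1],\label{eq:reset}\\
\zeta_i&\mapsto(\beta^2+\nu_i^2)\zeta_i+4\nu_it&&\text{if }t\in[1/16,1/8].\label{eq:steer}
\end{align}
Both maps preserve $[-1,1]^d$. The first contracts by the factor $\beta^2$ towards $\zeta^\circ=\nu/(1-\beta^2)$.

Start at $\zeta^\circ$ and apply \eqref{eq:steer} with $d$ levels in $[1/16,1/8]$. The result is an affine function of these levels, with matrix $\big(4\nu_i(\beta^2+\nu_i^2)^{d-i'}\big)_{i,i'\in[d]}$. Its entries are at most $2$. By Vandermonde's formula, its determinant is nonzero and independent of $\beta$. Its inverse is therefore bounded in terms of $d$ alone. Consequently, we can reach every point of a cube
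\[
\bar\zeta+\gamma[-1,1]^d\subset[-1,1]^d,
\]
where $\gamma$ depends only on $d$, and $\bar\zeta$ only on $d$ and $\beta$.

\emph{Step 2: Gates for the machine.} For each row $j$ put
\[
v_j=(U_j,\kappa F_j),\qquad o_j=-\kappa\ip{F_j}{\bar\zeta},\qquad\omega_j=6\kappa\|F_j\|_1,
\]
and add the three gates
\[
(v_j,\,o_j-\omega_j,\,\omega_j),\qquad(v_j,\,o_j+2\omega_j,\,\omega_j),\qquad(v_j,\,-2o_j-\omega_j,\,0).
\]
Since $\|F\|_{2\to2}\le E$, we have
\[
3\sum_j\ip{v_j}{p}^2\le6\|U\hat u\|^2+6\kappa^2\|F\zeta\|^2\le\|\hat u\|^2+\beta^2\|\zeta\|^2.
\]
The gates of Step 1 contribute $(1-\beta^2)\|\zeta\|^2$ to this quadratic form, so we have a gate system. The stated bounds on $b$ and $w$ follow from $\|\omega\|\le2\beta\le1/2$ and $|o_j|\le\omega_j/6$. The offsets in each triple sum to zero, so $p_0=(0,\nu)$.

Consider a state with $\hat u=\kappa\gamma u^h$ for some $h$, and with $\zeta\in[-1,1]^d$. By admissibility,
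\[
\phi_j:=\ip{v_j}{p}+o_j=\kappa\gamma\ip{U_j}{u^h}+\kappa\ip{F_j}{\zeta-\bar\zeta}
\]
satisfies $|\phi_j|\le\omega_j/2$. The $j$-th triple thus contributes $v_j$ times
\begin{equation}\label{eq:relu}
\clip_{\omega_jt}(\phi_j-\omega_j)+\clip_{\omega_jt}(\phi_j+2\omega_j)=\big(\phi_j-(1-t)\omega_j\big)_+
\end{equation}
to the sum in \eqref{eq:gates}. This is zero for $t\le1/2$, and it equals $(\phi_j)_+$ for $t=1$.

\emph{Step 3: Executing a word.} We define a comparison trajectory. Suppose that it is at $(\kappa\gamma u^{h-1},\zeta)$ with $\zeta\in[-1,1]^d$. Apply the level $1/2$ for $d$ steps, and then let the register jump to $\zeta^\circ$. This jump has length at most $2\sqrt d\,\beta^{2d}$. Use the next $d$ levels to steer the register to $\bar\zeta+\gamma a^h$. By \eqref{eq:relu}, the triples do nothing during these $2d$ steps.

Now apply the level $1$. As $\phi=\kappa\gamma(Uu^{h-1}+Fa^h)$, the first component becomes $\kappa\gamma u^h$. The register undergoes \eqref{eq:reset} with the additional term $-\kappa F^\top\phi_+$. This term has norm at most $\kappa E\|\omega\|/2\le\beta^2/3$, so the register remains in $[-1,1]^d$.

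After the last word, fill the remaining steps with the level $1/2$. None of the levels depends on $U$ or $F$. The jumps have total length at most $2\sqrt d$, and the final register has norm at most $\sqrt d$.
\end{proof}

\subsection{Reading digits through a code}

Lemma~\ref{lem:program} shrinks the state by a factor of order $\beta/E$. We therefore need machines whose output is much larger than their input norm.

For a halfspace $H=\{u:\ip vu\le\theta\}$ with $\|v\|=1$, the \emph{projection} onto $H$ and the \emph{fold} into $H$ are the maps
\[
u\mapsto u-(\ip vu-\theta)_+v\qquad\text{and}\qquad u\mapsto u-2(\ip vu-\theta)_+v.
\]
We call $\theta$ the offset of $H$. With one spare coordinate, a fold can be imitated by projections.

\begin{lemma}\label{lem:fold}
Let $e_*\perp v$ be a unit vector and let $K\ge3$. There are $K$ halfspaces, with offsets of modulus at most $|\theta|$, with the following property. Let $u\perp e_*$ and $\rho=(\ip vu-\theta)_+$. Successive projections onto these halfspaces keep the point within $2\rho$ of $u$, and they end within $5\rho/K$ of the fold of $u$ into $H$.
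\end{lemma}

\begin{proof}
Put $\varphi_h=h\pi/K$, $v_h=\sin\varphi_h\,v-\cos\varphi_h\,e_*$ and $f_h=\cos\varphi_h\,v+\sin\varphi_h\,e_*$. Use the halfspaces $\{u:\ip{v_h}{u-\theta v}\le0\}$ for $h\in[K]$. If $\rho=0$, then $u$ lies in all of them. Otherwise $u-\rho v$ lies on all their boundaries. Since $f_{h-1}=\cos(\pi/K)f_h+\sin(\pi/K)v_h$, the point after $h$ projections is
\[
u-\rho v+\rho\cos^h(\pi/K)f_h.
\]
Finally, $f_K=-v$ and $1-\cos^K(\pi/K)\le\pi^2/(2K)\le5/K$.
\end{proof}

The next lemma is the core of the construction. Its large exponents only ensure that decoding takes no longer than transmitting the data. What matters is that there are order $\log Q$ machines per word, and that the output $\sqrt r$ exceeds the input norm by much more than a factor $Q$.

\begin{lemma}\label{lem:code}
Let $d=250$ and let $Q=2^B$ be sufficiently large. There are a number $r\ge Q^9/4$ and $M$ machines, with $\frac12BQ^{263}\le M\le4BQ^{263}$, such that:
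\begin{itemize}
\item[(i)] Each machine has $Q^{40}+1$ rows, state dimension at most $4Q^{18}+2$, and input norm at most $8000Q^3$.
\item[(ii)] There are unit vectors $\bar u_1,\dots,\bar u_M$ with the following property. For every $\varsigma\in\{\pm1\}^M$, a single program of length at most $5Q^{263}$ is admissible for all machines, and takes machine $i$ to within distance $1$ of $\varsigma_i\sqrt r\,\bar u_i$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Encoding.} Choose a prime $q\in[Q^9,2Q^9]$ and put $r=(q-1)/2$. Call $\chi\in\{\pm1\}^{\F_q^2}$ a \emph{codeword} if its product along every line with slope in $\{1,\dots,r\}$ is $1$. These are $rq\le q^2/2$ linear conditions over $\F_2$. Hence there is a set $G\subset\F_q^2$ with $|G|\ge q^2/2$ on which the codewords take all sign patterns.

A \emph{symbol} is an odd integer $\xi\in(0,2Q)$. Put $Q_\ell=2^{B+1-\ell}$ and
\[
\xi^{(1)}=\xi,\qquad\xi^{(\ell+1)}=Q_\ell-|\xi^{(\ell)}-Q_\ell|\qquad(\ell\in[B]).
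\]
The $\ell$-th \emph{digit} of $\xi$ is $\sign(Q_\ell-\xi^{(\ell)})$. Each $\xi^{(\ell)}$ is an odd integer in $(0,2Q_\ell)$, so $\xi^{(B+1)}=1$. Reversing the recursion shows that every sequence in $\{\pm1\}^B$ is the digit sequence of exactly one symbol.

The machines are indexed by the triples $(g,\alpha,\ell)\in G\times[Q]^{245}\times[B]$, which gives the bounds on $M$. We call $\alpha$ an address. Given $\varsigma$, choose for each $(\alpha,\ell)$ a codeword $\chi^{\alpha,\ell}$ with $\chi^{\alpha,\ell}_g=\varsigma_{(g,\alpha,\ell)}$ for $g\in G$. For every $g\in\F_q^2$, let $\xi_{g,\alpha}$ be the symbol with digits $\chi_g^{\alpha,1},\dots,\chi_g^{\alpha,B}$.

\emph{Step 2: Decoding by folds and projections.} Fix a machine index $i=(g_0,\alpha_0,\ell)$. The state has a coordinate $u_g$ for each $g\in\F_q^2$, a buffer $u_\bullet$, and a spare coordinate $u_*$. Starting from zero, perform the following operations.
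\begin{itemize}
\item[(a)] Go through the points $g\in\F_q^2$ in a fixed order. Load $\xi_{g,\alpha_0}$ into the empty buffer, and fold into $\{u_\bullet\le u_g\}$. The fold swaps these two coordinates, so it stores the symbol in $u_g$ and empties the buffer.
\item[(b)] For each $g$, fold into $\{u_g\le Q_1\},\dots,\{u_g\le Q_{\ell-1}\}$. This gives $u_g=\xi_{g,\alpha_0}^{(\ell)}$. Project onto $\{u_g\le Q_\ell+1\}$ and $\{u_g\ge Q_\ell-1\}$, which gives $u_g=Q_\ell-\chi_g^{\alpha_0,\ell}\ge Q_\ell/2$. Then fold into $\{u_g\le Q_\ell/2\}$. Now $u_g=\chi_g^{\alpha_0,\ell}$.
\item[(c)] If $u_g,u_{g'}\in\{\pm1\}$, then folding into $\{u_g+u_{g'}\ge0\}$ and next into $\{u_g\ge u_{g'}\}$ replaces $(u_g,u_{g'})$ by $(1,u_gu_{g'})$. Consider the $r$ lines through $g_0$ with slopes $1,\dots,r$. After $g_0$ is removed, they are disjoint. On each of them, accumulate the product of the $q-1$ entries in the last coordinate. Each product equals $\chi_{g_0}^{\alpha_0,\ell}=\varsigma_i$.
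\item[(d)] Set all other coordinates $u_g$ to zero, using two projections for each.
\end{itemize}
The final state is $\varsigma_i\sqrt r\,\bar u_i$, where $\bar u_i$ is the normalized indicator of the $r$ last coordinates. Neither $\bar u_i$ nor any of the halfspaces depends on $\varsigma$.

There are at most $(B+6)q^2\le Q^{19}$ folds and projections. By repeating the last projection, we make their number exactly $Q^{19}$. All coordinates, offsets and distances to the current halfspace are at most $2Q$ in modulus.

Replace each fold by the $K=Q^{21}$ projections of Lemma~\ref{lem:fold}, followed by a jump to the exact fold. Repeat each of the other projections $K$ times. We obtain a list of $J_0=Q^{40}$ halfspaces $H_j=\{\ip{v_j}{u}\le\theta_j\}$ with $\|v_j\|=1$ and $|\theta_j|\le2Q$. The jumps have total length at most $Q^{19}\cdot10Q/K=10/Q$. All points visited, and all segments between them, satisfy
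\begin{equation}\label{eq:size}
\|u\|_\infty\le6Q,\qquad\text{and hence}\qquad\|u\|+2Q+1\le Q^{11}.
\end{equation}

\emph{Step 3: The machine.} For $0\le\xi\le2Q$, $\alpha\in\{0,\dots,Q\}^{245}$ and $j'\in\{0,\dots,J_0\}$, define the word
\[
a=a(\xi,\alpha,j')=\Big(1,\ \frac\xi{2Q},\ \frac\alpha Q,\ \frac{\|\alpha\|^2}{245Q^2},\ \frac{j'}{J_0},\ \frac{j'^2}{J_0^2}\Big)\in[-1,1]^{250}.
\]
Machine $i$ has rows $0,\dots,J_0$, given by
\begin{align*}
U_0&=-\tfrac14e_\bullet,&\ip{F_0}{a}&=4\xi-8Q\|\alpha-\alpha_0\|^2,\\
U_j&=Q^{-111}v_j,&\ip{F_j}{a}&=-Q^{-111}\big(\theta_j+Q^{11}(j-j')^2\big)\qquad(j\ge1).
\end{align*}
Here $F$ is read off by expanding the squares. This gives
\[
8Q\le\|F_0\|_1\le7840Q^3+8Q,\qquad Q^{-20}\le\|F_j\|_1\le5Q^{-20}\quad(j\ge1).
\]
Also $\|U\|_F^2=1/16+Q^{-182}\le1/9$. So this is a machine, and (i) holds.

\emph{Step 4: The program.} At a state satisfying \eqref{eq:size}, a row $j\ge1$ contributes nothing to \eqref{eq:machine} unless $j=j'$.

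A \emph{data word} $a(\xi,\alpha,0)$, with $\xi$ a symbol, therefore acts only on the buffer:
\[
u_\bullet\mapsto u_\bullet+\big(\xi-2Q\|\alpha-\alpha_0\|^2-u_\bullet/16\big)_+.
\]
It does nothing if $\alpha\ne\alpha_0$ and $u_\bullet\ge0$. It loads $\xi$ if $\alpha=\alpha_0$ and $u_\bullet=0$. Thus the $Q^{245}$ words $a(\xi_{g,\alpha},\alpha,0)$, $\alpha\in[Q]^{245}$, carry out the loading in (a) for the point $g$, in all machines at once.

Under an \emph{instruction word} $a(0,0,j)$, row $0$ contributes nothing, by \eqref{eq:size} and $\|\alpha_0\|\ge1$. The word acts by
\[
u\mapsto u-Q^{-222}(\ip{v_j}{u}-\theta_j)_+v_j.
\]
To \emph{call} $j$ means to repeat this word $Q^{223}$ times. The state then moves along the segment towards its projection onto $H_j$, and ends within $Q^{11}e^{-Q}$ of it. The comparison trajectory jumps to the exact projection.

The program goes through the points $g$ in the order of (a). For each point, it sends the data words and then calls the next $K$ indices. After the last point, it calls the remaining indices up to $J_0$. It does not depend on $i$, and its length is
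\[
q^2Q^{245}+Q^{40}Q^{223}\le5Q^{263}.
\]
In machine $i$, the comparison trajectory ends at $\varsigma_i\sqrt r\,\bar u_i$. Its jumps have total length at most $10/Q+Q^{51}e^{-Q}\le1$, so the true trajectory stays within distance $1$ of it. By \eqref{eq:size}, the true states satisfy $|\ip{U_0}{u}|\le2Q$ and $|\ip{U_j}{u}|\le Q^{-100}$ for $j\ge1$. Hence the program is admissible.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=2^B$ be the largest power of two with $2506\,Q^{263}\le L$. It is as large as we need if $L_0$ is large. Take the machines of Lemma~\ref{lem:code}. Their number satisfies $cL\log L\le M\le QL$.

Apply Lemma~\ref{lem:program} to each machine, with $d=250$, $\beta=1/Q$, $E=8000Q^3$ and $L'=L-1$. This is allowed because $5Q^{263}\le Q^{500}$ and $501\cdot5Q^{263}\le L-1$. After scaling, the output has size
\[
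R=\kappa\gamma\sqrt r=\frac{\gamma\sqrt r}{24000\,Q^4}\ge\frac{\gamma\sqrt Q}{48000}.
\]
Since $\gamma$ is an absolute constant, we may assume that $R\ge1050\sqrt d$.

In each of the resulting gate systems, the number of gates plus the dimension is at most $4Q^{40}$. Apply Lemma~\ref{lem:gates} with $\eta=1/(2Q^{20}L)$. For machine $i$ we obtain $A_i$, $V_i$ and $\bar x_i$, where $\|\bar x_i\|\le2\sqrt d$ and $A_i$ has at most $Q^{41}L^2$ columns. The vector $\bar v_i=V_i(\bar u_i,0)$ is a unit vector in $\ker A_i$.

Given $\varsigma$, take its program and the corresponding levels, and put $t_L=1$. The three lemmas show that, for all $i$ at once,
\begin{equation}\label{eq:final}
\|f^L_{\eta t}(A_i\bar x_i)-\bar x_i-\varsigma_iR\,\bar v_i\|\le(17\sqrt d+1)+3\sqrt d+\kappa\gamma\le21\sqrt d,
\end{equation}
where the network uses the matrix $A_i$.

The matrices $A_i$ have at most $Q^{42}L^3\le L^4$ columns in total. Let $A$ be block diagonal with blocks $A_1,\dots,A_M$, and with an identity block that brings the number of columns to $N$. An input supported in one block leaves all other blocks at zero. In block $i$, put
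\[
x_i^\pm=\frac{\bar x_i}{2R}\pm\frac{\bar v_i}2.
\]
These two signals lie in the unit ball, have distance one, and have the same measurements. The recursion \eqref{eq:ista} is positively homogeneous in $(y,\lambda)$. So by \eqref{eq:final}, the thresholds $\lambda_l=\lambda_*t_l$ with $\lambda_*=\eta/(2R)$ give an error of at most $21\sqrt d/(2R)\le1/100$. Applying $\sigma$ does not increase this error.
\end{proof}

\subsection{Depth reduction and proof of the bound for sparse signals}\label{sec:depth}

Assume the hypotheses of Theorem~\ref{thm:rip}, and let $x$ be $s$-sparse with $\|x\|\le1$. Put $p_l=P(z_l-x)\in\ker A$. By \eqref{eq:tight}, we have $p_0=-Px$, $z_l=S_{\lambda_l}(x+p_{l-1})$ and $p_l=T_{\lambda_l}(p_{l-1})$, where
\[
T_\lambda(p)=P\big(S_\lambda(x+p)-x\big)=p-P\clip_\lambda(x+p)\qquad(p\in\ker A).
\]
These maps are nonexpansive. We show that a layer either brings two states closer together, or reduces the larger of their norms.

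\begin{lemma}\label{lem:layer}
Let $\lambda>0$, $t=\lambda\sqrt k/2$ and $p,p'\in\ker A$.
\begin{itemize}
\item[(i)] If $\|p\|,\|p'\|\le t$, then $\|T_\lambda(p)-T_\lambda(p')\|\le(1-\mu/2)\|p-p'\|$.
\item[(ii)] $\|T_\lambda(p)\|\le\max\{\|p\|,t\}-\mu t/4$.
\item[(iii)] If $\|p\|\le2/\mu$, then $\|T_\lambda(p)\|\le2/\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto a set of at most $k$ coordinates. By \eqref{eq:rip},
\begin{equation}\label{eq:angle}
\|\Pi P\|_{2\to2}=\|P\Pi\|_{2\to2}\le\sqrt{1-\mu}\le1-\mu/2.
\end{equation}
A vector of norm at most $t$ has at most $k/4$ entries of modulus greater than $\lambda$. In case (i), the vector $S_\lambda(x+p)-S_\lambda(x+p')$ therefore has at most $s+k/2\le k$ nonzero entries, and \eqref{eq:angle} gives the claim.

In the same way, $\|S_\lambda(p)\|\le(1-\mu/2)\|p\|$ if $\|p\|\le t$. If $\|p\|>t$, compare $p$ with $tp/\|p\|$ and use that $S_\lambda$ is nonexpansive. In both cases, $\|S_\lambda(p)\|\le\|p\|-\frac\mu2\min\{\|p\|,t\}$. Furthermore,
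\[
\|S_\lambda(x+p)-x-S_\lambda(p)\|=\|\clip_\lambda(x+p)-\clip_\lambda(p)\|\le\min\{1,2\lambda\sqrt s\},
\]
and $2\lambda\sqrt s\le\mu t/4$. Hence
\[
\|T_\lambda(p)\|\le\|p\|-\tfrac\mu2\min\{\|p\|,t\}+\min\{1,\mu t/4\}.
\]
Both (ii) and (iii) follow by distinguishing whether $\|p\|\le t$.
\end{proof}

\begin{lemma}\label{lem:depth}
Let $0<\varepsilon\le1$. For every $L$ and $h\in\cH^L$, there are a depth
\[
L'\le L_\varepsilon:=\frac{CN}{k\mu^6\varepsilon^2}\log^2\frac8{\mu\varepsilon}
\]
and a network $h'\in\cH^{L'}$ such that $\|h(Ax)-h'(Ax)\|\le\varepsilon$ for all $s$-sparse $x$ with $\|x\|\le1$.
\end{lemma}

\begin{proof}
We keep the last threshold and modify the others, in a way that does not depend on $x$. It suffices to change $p_{L-1}$ by at most $\varepsilon$.

\emph{Step 1: Deleting early layers.} Put $\Theta=17/(\mu^2\sqrt k)$, and call a block of consecutive layers \emph{full} if its thresholds sum to at least $\Theta$. Follow two states of norm at most $2/\mu$ through a full block. If the hypothesis of Lemma~\ref{lem:layer}(i) failed in every layer, then by (ii) the larger norm would decrease in total by at least $\mu\sqrt k\,\Theta/8>2/\mu$. This is impossible. So every full block contracts their distance by the factor $1-\mu/2$.

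Working backwards from layer $L-1$, cut the layers into shortest full blocks. One block at the beginning may fail to be full. Keep only the last
\[
K=\Big\lceil\frac2\mu\log\frac8{\mu\varepsilon}\Big\rceil
\]
blocks. If anything is deleted, then all retained blocks are full. By Lemma~\ref{lem:layer}(iii), the deletion changes the final state by at most $(4/\mu)e^{-\mu K/2}\le\varepsilon/2$. In each block, the thresholds other than the earliest sum to less than $\Theta$. The retained thresholds therefore satisfy
\begin{equation}\label{eq:budget}
\sum_l\min\{\lambda_l,\Theta\}\le2K\Theta.
\end{equation}

\emph{Step 2: Merging small thresholds.} Put $\delta=\varepsilon^2/(96NK\Theta)$. Then $\delta\le\Theta$, because $N\Theta^2\ge1$. Consider each maximal run of consecutive thresholds below $\delta$. If its sum is $\Sigma$, replace it by $\lceil\Sigma/\delta\rceil$ equal thresholds with the same sum. By \eqref{eq:budget}, at most $2K\Theta/\delta$ thresholds lie outside the runs, and the runs have total sum at most $2K\Theta$. The new depth is thus at most $6K\Theta/\delta+2\le L_\varepsilon$.

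To compare an old run with its replacement, interpolate both trajectories linearly over the time interval $[0,\Sigma]$. A layer with threshold $\lambda\le\delta$ takes time $\lambda$. If it starts at $\bar p$, then during this time
\[
\dot p=-Pg,\qquad g=\clip_\lambda(x+\bar p)/\lambda,\qquad\|g\|_\infty\le1.
\]
Checking each entry gives $\ip g{x+\bar p}\ge\|x+\bar p\|_1-N\delta$. Also $\|p-\bar p\|_1\le\sqrt N\,\|p-\bar p\|\le N\delta$. Therefore
\[
\ip g{x+p}\ge\|x+p\|_1-3N\delta,\qquad\text{while}\qquad\ip g{x+p'}\le\|x+p'\|_1
\]
for the other trajectory $p'$. The same inequalities hold with the trajectories exchanged. Since $p-p'\in\ker A$, we obtain almost everywhere
\[
\frac d{dt}\|p-p'\|^2=-2\ip{g-g'}{p-p'}\le12N\delta.
\]
The layers between the runs do not increase the distance. So the final squared distance is at most $24N\delta K\Theta=\varepsilon^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
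Put $\Gamma=\mu^{-3}\sqrt{N/k}\ge1$. We may assume that $\Gamma\le\sqrt m$, since the loss is at most $2$. Apply Lemma~\ref{lem:depth} with accuracy $\varepsilon/2$, and Lemma~\ref{lem:cover} with radius $\varepsilon/2$ to every depth up to $L_{\varepsilon/2}$. For $m^{-1/2}\le\varepsilon\le1$, this gives
\[
\log(2\cN_L(\varepsilon))\le\log(2L_{\varepsilon/2})+L_{\varepsilon/2}\log\big(1+4L_{\varepsilon/2}^4/\varepsilon^2\big)\le C\,\Gamma^2\varepsilon^{-2}\log^3(em).
\]
The theorem follows from \eqref{eq:dudley} with $\varepsilon_0=m^{-1/2}$.
\end{proof}

\end{document}
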